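# Accelerated Distributed Nonsmooth Optimization From Signs of Relative States, Without Smoothing the Exact Penalty

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Liao, and He state the rate $O(\log t/t)$ after $t$ communication rounds for a method that smooths both the local objectives and a 1-norm consensus penalty. An unsmoothed subgradient of that penalty is a sum of signs of relative states. To our knowledge, methods using only these signs have reached order $1/\sqrt t$. This article shows that the penalty need not be smoothed. We assume convex local objectives with smoothing approximations, and local constraint sets for which some finite penalty is exact. We construct an algorithm with objective error and disagreement $O(1/t)$, in which each agent observes only its noiseless sum of signs. An adversary may change the connected undirected graph in every round. On a fixed graph with known spectral bounds, the rate is $O(\sqrt\chi\log^2(mn)/t)$, where $\chi$ is the ratio of those bounds, $m$ is the number of agents, and $n$ is the dimension. We also determine the cost of using subgradients of a general seminorm penalty with condition number $C\ge2$. For deterministic algorithms in high dimension, the normalized minimax error after $t$ subgradients is $\Theta(\min\{1,C^2/t\})$.**

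***Index Terms*—Convergence rate, exact penalty, lower bound, sign of relative state, smoothing approximation, time-varying graphs.**

## I. Introduction

In distributed optimization, a network of agents minimizes a sum of private convex functions over private convex sets. Sparse recovery and sensor localization are typical applications, and both have nonsmooth objectives. Distributed subgradient methods [2] apply to such problems, but their worst-case error after $t$ rounds is of order $1/\sqrt t$ at best.

Zhao, Liao, and He [1] proposed the distributed smoothing accelerated projection algorithm (DSAPA). It enforces agreement by penalizing $\|x_i-x_j\|_1$ on every edge. It then smooths the penalized objective and applies Nesterov's extrapolation. The stated rate is $O(\log t/t)$, and time-varying graphs are left for future work. Zhang, You, and Başar [3] had used the same penalty without smoothing. Their agents need only the signs of $x_i-x_j$, but the rate is that of a subgradient method. These two results suggest that acceleration requires the magnitudes of the relative states.

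When magnitudes are available, the rate $O(1/t)$ is well understood. It is reached by fixed smoothing [4] and, for quadratic proximity functions, by decreasing smoothing [5]. It is also reached by primal-dual methods on fixed graphs [7], [8] and time-varying graphs [9]. It is optimal in the black-box models of [6], [8], [9]. In contrast, gradient sliding [10] needs order $\epsilon^{-2}$ subgradients of a term that is not smoothed. There are also accelerated methods with quantized messages, such as [11], [12]. They treat smooth objectives and assume a channel that carries encoded numbers.

Accelerating with signs meets two difficulties.

1) Signs give only approximate averages, and momentum accumulates the errors. Making every average accurate to a power of $1/t$ costs a logarithmic number of rounds per iteration.
2) A sign has no scale. The agents must agree exactly on the gain applied to it, since otherwise the network average drifts.

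The contributions are as follows (see Table I).

1) We give an algorithm that uses only sums of signs and has error $O(1/t)$, under Assumptions 1–3 below (Theorem 1). As in DSAPA, an iteration costs each agent one smoothed gradient of its own function and one projection. Unlike DSAPA, an iteration takes several rounds, and all of them are counted in $t$. Neither a horizon nor a penalty parameter is needed.
2) On fixed graphs, the dependence on the network is within a factor $O(\log^2(mn))$ of that in [8], where full vectors are exchanged. On switching graphs of bounded degree, it is within a factor $O(\log(mn))$ of that in [9] for the worst case $\chi\asymp m^2$.
3) For a general linear constraint, accessed through subgradients of a seminorm penalty with condition number $C$, we prove upper and lower bounds of order $\min\{1,C^2/t\}$ (Theorem 2). The lower bound holds in high dimension for every deterministic algorithm, even one that knows the objective completely.
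4) Our agents may use different smoothing parameters. DSAPA also permits this, but Example 1 shows that it can then converge to a nonoptimal point.

**TABLE I. Rates for Nonsmooth Convex Problems After $t$ Rounds**

| Method | Information from neighbors | Graph | Rate |
|---|---|---|---|
| DSAPA [1] | real differences | fixed | $O(\log t/t)$, as stated |
| [8] | real vectors | fixed | $O(\sqrt\chi/t)$ |
| [9] | real vectors | switching | $O(\chi/t)$ |
| [3] | signs | fixed | $O(\log t/\sqrt t)$ |
| Theorem 1 | sum of signs | fixed | $O(\sqrt\chi\log^2(mn)/t)$ |
| Theorem 1 | sum of signs | switching, degrees $\le\Delta$ | $O(m^2\Delta^2\log(mn)/t)$ |

Network constants are omitted for [1] and [3].

Several ingredients come from earlier work. The outer iteration combines Spingarn's method [13] with acceleration and the anchoring of dual averaging [14]. Its tolerance of errors is a form of error feedback [15], and [9] is the closest use of that idea in nonsmooth distributed optimization. The inner steps are those of Polyak [16] and Goffin [17]. The scale rule follows the zooming of [18], and modular decoding appears in [19]. The lower bound uses Nemirovski's chain [20] in a direct sum, as is done for finite sums [21].

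Section II collects preliminaries, and Section III states the problem. Section IV presents the algorithm and the two theorems. Section V gives three examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the largest absolute entry. The function $\operatorname{sgn}$ acts entrywise, with $\operatorname{sgn}(0)=0$. For a sequence $(a^k)$, put
$$|a|_K=\Big(\sum_{k=1}^K\|a^k\|^2/k\Big)^{1/2}.$$
Delaying a sequence and filling its first terms with zeros does not increase this norm.

## II. Preliminary Results

### A. Projection Operators

The projection $P_\Omega$ onto a nonempty closed convex set satisfies
$$\langle P_\Omega(v)-v,\;P_\Omega(v)-z\rangle\le0,\qquad z\in\Omega.\tag{1}$$

Let $V=\{x\in\mathbb R^{mn}:x_1=\dots=x_m\}$ be the consensus subspace. Let $\Pi$ be the orthogonal projector onto $V$, and put $\Pi^\perp=I-\Pi$. Define the seminorm
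$$D(v)=\max_{1\le c\le n}\Big(\sum_{i=1}^m(\Pi^\perp v)_{i,c}^2\Big)^{1/2}.$$
It satisfies
$$\|\Pi^\perp v\|_\infty\le D(v)\le\sqrt m\,\|v\|_\infty,\qquad \|\Pi^\perp v\|\le\sqrt n\,D(v).\tag{2}$$

### B. Smoothing Approximation

*Definition 1:* A function $\hat f(x,\mu)$ with $\hat f(\cdot,0)=f$ is a $(\kappa,\ell)$-smoothing of $f$ on $\Omega$ if the following hold.

i) For $\mu>0$, $\hat f(\cdot,\mu)$ is convex on $\mathbb R^n$ and has an $(\ell/\mu)$-Lipschitz gradient, where $\ell>0$.

ii) $|\hat f(x,\mu)-\hat f(x,\mu')|\le\kappa|\mu-\mu'|$ for all $x\in\Omega$ and $\mu,\mu'\ge0$.

These are the quantitative properties used in [1], with i) required on the whole space. The Moreau envelope of any $L$-Lipschitz convex function is an $(L^2/2,1)$-smoothing.

### C. Graphs and Sign Measurements

There are $m\ge2$ agents, working in synchronous rounds with a common coordinate system. In a round, agent $i$ takes a state $v_i\in\mathbb R^n$ and observes
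$$s_i(v)=\sum_{j\in\mathcal N_i}\operatorname{sgn}(v_i-v_j),\tag{3}$$
where $\mathcal N_i$ is its current set of neighbors in an undirected graph. It receives nothing else. In particular, it is not told its neighbors or the individual signs.

## III. Nonsmooth Convex Problem and Its Penalized Form

### A. Problem Formulation

Agent $i$ has a convex function $f_i$ and a nonempty closed convex set $\Omega_i\subset\mathbb R^n$. With $\Omega=\Omega_1\times\dots\times\Omega_m$, the problem is
$$F^*=\min_{x\in\Omega\cap V}F(x),\qquad F(x)=\sum_{i=1}^mf_i(x_i).\tag{4}$$

*Assumption 1:* Each $f_i$ has a $(\kappa_i,\ell_i)$-smoothing $\hat f_i$ on $\Omega_i$.

*Assumption 2:* Problem (4) has a solution $x^*$ with $\|x^*\|\le R$, where $R>0$. There is $U>0$ such that
$$F(x)\ge F^*-U\|\Pi^\perp x\|,\qquad x\in\Omega.\tag{5}$$

*Assumption 3:* The agents know $m$, and one of the following holds.

(S) In every round the graph is connected and its degrees are at most a known $\Delta$. It may depend on all past and current states.

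(F) The graph is fixed and connected. The agents know an interval $[\lambda_-,\lambda_+]$ containing its nonzero Laplacian eigenvalues, with $\chi=\lambda_+/\lambda_-\le m^3$.

One may always take $\Delta=m-1$ and $[\lambda_-,\lambda_+]=[m^{-2},m]$.

### B. Reformulation

On a fixed graph, [1] replaces (4) by
$$\min_{x\in\Omega}F(x)+\Upsilon h(x),\qquad h(x)=\sum_{\{i,j\}\text{ an edge}}\|x_i-x_j\|_1.\tag{6}$$
The measurement (3) is a subgradient of $h$.

The seminorms $h$ and $\|\Pi^\perp\cdot\|$ have the same kernel, so they are equivalent. Thus (5) says precisely that $x^*$ solves (6) for some finite $\Upsilon$. If the sets $\Omega_i$ coincide and $f_i$ is $l_i$-Lipschitz, then $\Pi x\in\Omega\cap V$ for $x\in\Omega$, and (5) holds with $U^2=\sum_il_i^2$. For distinct sets it can fail (Example 3).

We measure accuracy by
$$E(x)=F(x)-F^*+2U\|\Pi^\perp x\|.\tag{7}$$
By (5), $E(x)$ bounds both $|F(x)-F^*|$ and $U\|\Pi^\perp x\|$ on $\Omega$. For exact $\Upsilon$, it therefore bounds the gap in (6) up to a constant independent of $x$.

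## IV. Main Results

### A. Sign-Based Accelerated Projection Algorithm

The agents share $\eta>0$ and $\sigma_0>0$. Each agent chooses its own $\mu_i^0\ge2\eta\ell_i$. Put $A_k=k(k+1)/2$, and start from $X^0=S^0=W^0=W^{-1}=0$. Iteration $k\ge1$ has three steps.

*Step 1 (local step):* Agent $i$ computes
$$\begin{aligned}
g_i^k&=\nabla\hat f_i\Big(\frac{S_i^{k-1}+X_i^{k-1}}{A_k},\ \frac{\mu_i^0}{k+1}\Big),\\
x_i^k&=P_{\Omega_i}\Big(\frac{X_i^{k-1}+2W_i^{k-1}-W_i^{k-2}-S_i^{k-1}}{2k}-\frac\eta2g_i^k\Big),\\
X_i^k&=kx_i^k,\qquad S_i^k=S_i^{k-1}+X_i^k,\\
d_i^k&=X_i^k-W_i^{k-1}+W_i^{k-2}.
\end{aligned}\tag{8}$$
Its current solution is $\bar x_i^k=S_i^k/A_k\in\Omega_i$.

*Step 2 (common scale):* The agents test the numbers $\sigma_{k-1}/2,\ \sigma_{k-1},\ 2\sigma_{k-1},\dots$ in turn. Each test is one call of the routine Vote, asking whether some $\|d_i^k\|_\infty$ exceeds the number. The first number that is not exceeded is $\sigma_k$.

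*Step 3 (averaging):* The agents compute
$$W^k=\operatorname{Mix}\big(W^{k-1}+X^k,\ 2\sqrt m\,\sigma_k\big).\tag{9}$$

The routines Mix and Vote are given by Propositions 1 and 2, with $\beta=160m^{3/2}\sqrt n$. The votes of iteration $k$ use $v=W^{k-1}$ and $\delta=\delta_{k-1}$, where $\delta_k=\sigma_k/(80\sqrt n)$.

*Remark 1:* Step 3 averages a cumulative sum, so an averaging error is carried into the next call and corrected there. The remaining perturbation of (8) is orthogonal to $V$, and it enters the analysis only through its square. This is why the contraction factor $\beta$ need not grow with $k$.

*Proposition 1:* Let Assumption 3 hold and $\beta\ge2$. Suppose the agents know $\sigma>0$ with $D(v)\le\sigma$. Using only (3), they can compute $v'=\operatorname{Mix}(v,\sigma)$ such that
$$\Pi v'=\Pi v,\qquad D(v')\le\sigma/\beta.$$
This takes a number $N$ of rounds that is known in advance:
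$$N=\lceil2m^2\Delta^2\ln\beta\rceil\ \text{ under (S)},\qquad N=O\big(\sqrt\chi\log^2(m\beta)\big)\ \text{ under (F)}.$$
Every state taken is within $10m^{3/2}\sigma$ of $\Pi v$ in each entry.

*Proof:* See Appendix A. ■

*Proposition 2:* Suppose the agents hold $v$, know $\delta>0$ with $D(v)\le\delta$, and have private bits $b_i$. If $\beta\ge6m^{3/2}$, one call of Mix tells every agent whether some $b_i$ equals 1.

*Proof:* See Appendix B. ■

The next proposition holds for any subspace $V$ and any choice of the vectors $W^k$. Put $e^k=\Pi^\perp W^k$ and
$$Q=R^2+\sigma_0^2+2\eta^2U^2+2\eta\sum_i\kappa_i\mu_i^0.$$

*Proposition 3:* Let Assumptions 1 and 2 hold, and let $\sigma_0\ge0$. Suppose (8) is run with $\Pi W^k=\Pi S^k$ for all $k\le K$, and that
$$|e|_K\le(\sigma_0+|d|_K)/20.\tag{10}$$
Then
$$E(\bar x^K)\le\frac{2Q}{\eta(K+1)},\qquad |d|_K\le3\sqrt{KQ}.\tag{11}$$

*Proof:* See Appendix C. ■

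*Theorem 1:* Let Assumptions 1–3 hold, and let $N$ be given by Proposition 1 with $\beta=160m^{3/2}\sqrt n$. For every $K\ge1$, the algorithm satisfies (11), and its first $K$ iterations take at most
$$\Big(7K+\log_2\frac{\sqrt Q}{\sigma_0}\Big)N\tag{12}$$
rounds. Hence its error after $t$ rounds is $O(1/t)$ for every admissible choice of parameters.

In particular, put $G^2=U^2+2\sum_i\kappa_i\ell_i$, and choose $\eta=R/G$, $\sigma_0=R$, and $\mu_i^0=2\eta\ell_i$. After any $t\ge8N$ rounds, the solution $\bar x$ of the last completed iteration satisfies
$$E(\bar x)\le\frac{64NGR}{t}=
\begin{cases}
O\big(m^2\Delta^2\log(mn)\,GR/t\big)&\text{under (S)},\\[2pt]
O\big(\sqrt\chi\log^2(mn)\,GR/t\big)&\text{under (F)}.
\end{cases}\tag{13}$$

*Proof:* Set $\sigma_{-1}=\sigma_0$. We first show by induction that $\Pi W^k=\Pi S^k$ and $D(W^k)\le\delta_k$. The zero initial vectors have these properties.

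At iteration $k$, the votes are correct by Proposition 2. All agents therefore obtain the same $\sigma_k$, and
$$\max\{\sigma_{k-1}/2,\ \|d^k\|_\infty\}\le\sigma_k\le\sigma_{k-1}/2+2\|d^k\|.\tag{14}$$
By (8),
$$W^{k-1}+X^k=2W^{k-1}-W^{k-2}+d^k.\tag{15}$$
Using (2) and (14), we get
$$D(W^{k-1}+X^k)\le2\delta_{k-1}+\delta_{k-2}+\sqrt m\,\sigma_k\le8\delta_k+\sqrt m\,\sigma_k\le2\sqrt m\,\sigma_k.$$
Thus the call (9) is valid. It gives $\Pi W^k=\Pi S^k$ and $D(W^k)\le2\sqrt m\,\sigma_k/\beta\le\delta_k$, which completes the induction.

Next we verify (10). The upper bound in (14) gives
$$|\sigma|_K\le\tfrac12(\sigma_0+|\sigma|_K)+2|d|_K,$$
so $|\sigma|_K\le\sigma_0+4|d|_K$. By (2), $\|e^k\|\le\sigma_k/80$. Hence (10) holds, and Proposition 3 gives (11).

It remains to count rounds. Iteration $k$ makes $2+\log_2(\sigma_k/\sigma_{k-1})$ votes and one further call of Mix. The first $K$ iterations therefore make $3K+\log_2(\sigma_K/\sigma_0)$ calls. By (11),
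$$\sigma_K\le\sqrt K\,|\sigma|_K\le\sqrt K\big(\sigma_0+12\sqrt{KQ}\big)\le13K\sqrt Q.\tag{16}$$
Since $\log_2(13K)\le4K$, we obtain (12).

The stated parameters give $Q=4R^2$. Then $K$ iterations take at most $8KN$ rounds, and $E(\bar x^K)\le8GR/(K+1)$. After $t$ rounds, the last completed iteration has $K+1>t/(8N)$. This proves (13). ■

*Remark 2:* The states being compared can themselves be kept near the solution estimates. Signs are unchanged by positive scaling. So, for $k\ge2$, the agents may divide their states by $A_{k-1}$ in Step 2 and by $A_k$ in Step 3. By Proposition 1, (11), and (16), every state taken in iteration $k$ is then within $O(1/k)$ of $\bar x^{k-1}$ or $\bar x^k$. Here the constant depends on $m$, $n$, and the problem data.

### B. Tight Bounds for a General Penalty

Now let $V$ be an unknown subspace of a Euclidean space, and let $\Omega$ be the whole space. Let $F$ be convex and $L$-Lipschitz, with a minimizer over $V$ of norm at most $R$. Then (5) holds with $U=L$, and we use this value in (7).

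A *$C$-penalty* for $V$ is a seminorm $h$ such that
$$\|\Pi^\perp x\|\le h(x)\le C\|\Pi^\perp x\|.$$
An algorithm knows $F$, $L$, $R$, and $C$. It learns about $V$ only through an oracle that returns a subgradient of $h$ at a chosen point.

*Theorem 2:* Let $C\ge2$ and $t\ge1$.

(I) There is a deterministic algorithm that makes at most $t$ oracle calls and returns $x$ with
$$E(x)\le LR\min\{1,\ 64C^2/t\}.$$

(II) In every dimension at least $3C^2(t+1)$, each deterministic algorithm making at most $t$ calls has an instance on which its output satisfies
$$E(x)\ge\frac{LR}{29}\min\{1,\ C^2/t\}.$$

*Proof:* (I): The point $0$ has error at most $LR$, so assume $t>64C^2$.

A subgradient $s$ of the seminorm $h$ at $v$ satisfies $\langle s,z\rangle\le h(z)$ for all $z$, with equality at $z=v$. Hence
$$s\perp V,\qquad\|s\|\le C,\qquad\langle s,v\rangle\ge\|\Pi^\perp v\|.$$
If $s=0$, then $v\in V$ and we leave $v$ unchanged. Otherwise, the step $v\leftarrow v-\langle s,v\rangle s/\|s\|^2$ preserves $\Pi v$ and multiplies $\|\Pi^\perp v\|^2$ by at most $1-C^{-2}$.

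Run (8) as a single block, using the Moreau envelope of $F$, with $\eta=R/(2L)$ and $\mu^0=2\eta$. Obtain $W^k$ from $W^{k-1}+X^k$ by $\lceil7C^2\rceil\le8C^2$ such steps. Since $\exp(-7/2)<1/23$, identity (15) gives
$$23|e|_K\le3|e|_K+|d|_K.$$
This is (10) with $\sigma_0=0$. Now $Q=2R^2$, so $E(\bar x^K)\le8LR/(K+1)$. The budget allows $K+1>t/(8C^2)$, which proves (I).

(II): Put
$$J=\lfloor C^2/2\rfloor,\qquad T=\lfloor2t/J\rfloor+1,\qquad\gamma=R/\sqrt{5JT}.$$
Write $x=(a_j,y_j)_{j=1}^J$, with $a_j,y_j\in\mathbb R^{3t+3}$. Any further coordinates are placed in $V$ and do not affect $F$.

For each $j$, take orthonormal families $p_{j,1},\dots,p_{j,T}$ and $q_{j,1},\dots,q_{j,T}$. Let $p_{j,1}$ be the first coordinate vector, and set $p_{j,T+1}=0$. Define
$$M_j=\frac12\sum_{r=1}^T(p_{j,r}-p_{j,r+1})q_{j,r}^{\mathsf T},\qquad z_j=y_j-M_ja_j,\qquad b_j=\gamma p_{j,1}.$$
The instance is
$$V=\{x:z=0\},\qquad h(x)=\sqrt J\max_j\|z_j\|,\qquad F(x)=L\|y-b\|.$$

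Since $\|M_j\|\le1$, we have $\|\Pi^\perp x\|\le\|z\|\le\sqrt2\|\Pi^\perp x\|$. Also $\|z\|\le h(x)\le\sqrt J\|z\|$, so $h$ is a $C$-penalty.

The point with $y=b$ and $a_j=2\gamma\sum_rq_{j,r}$ belongs to $V$ and has value $F^*=0$. Its squared norm is $J\gamma^2(4T+1)\le R^2$. The function $F$ depends only on the vectors $p_{j,1}$, so it may be given to the algorithm.

We choose the other vectors while the algorithm runs. Keep counters $c_j$, initially zero. In block $j$, the vectors $q_{j,r}$ with $r\le c_j$ and $p_{j,r}$ with $r\le c_j+1$ have been fixed. A new $q_{j,r}$ is chosen orthogonal to its predecessors and to the $a_j$-parts of all queries so far, including the current one. A new $p_{j,r}$ with $r\le T$ is chosen in the same way, using the $y_j$-parts. There is room for these choices because $T+t+1\le3t+2$.

At a query, this rule ensures that
$$M_ja_j=\frac12\sum_{r\le c_j}\langle q_{j,r},a_j\rangle(p_{j,r}-p_{j,r+1}).\tag{17}$$
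Thus all $z_j$ are already determined. If $z=0$, return $0$. Otherwise, let $j$ be the least index maximizing $\|z_j\|$. Return the subgradient that equals
$$\sqrt J\,(-M_j^{\mathsf T}z_j,\ z_j)/\|z_j\|$$
in block $j$ and vanishes in the other blocks.

The vector $z_j$ is orthogonal to $p_{j,r}$ for all $r\ge c_j+2$. So the answer involves at most one unfixed vector, namely $q_{j,c_j+1}$. If $c_j<T$, fix this vector and $p_{j,c_j+2}$, and increase $c_j$ by one. No other counter changes.

After the last call, treat the output as one more query and fix all remaining vectors. Every answer is correct for the resulting instance, and (17) holds at the output.

At most $t/T<J/2$ counters equal $T$. In each other block, (17) shows that $M_ja_j$ is orthogonal to $\sum_{r\le T}p_{j,r}$. The inner product of $b_j$ with this sum is $\gamma$, so $\|M_ja_j-b_j\|\ge\gamma/\sqrt T$. Therefore
$$E(x)\ge L(\|y-b\|+\|z\|)\ge L\Big(\sum_j\|M_ja_j-b_j\|^2\Big)^{1/2}\ge L\gamma\sqrt{\frac J{2T}}=\frac{LR}{\sqrt{10}\,T}.$$
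Finally, $J\ge C^2/4$ gives $T\le9\max\{1,t/C^2\}$, and $9\sqrt{10}<29$. ■

*Remark 3:* The subgradient method applied to $F+2Lh$ gives $O(CLR/\sqrt t)$, while smoothing both terms gives $O(CLR/t)$ [4]. Theorem 2 shows that subgradients of the penalty recover the order $1/t$, with the constant $C^2$ in place of $C$. Case (F) of Theorem 1 does better by using the particular structure of the 1-norm on a graph.

## V. Examples

The following examples are solved exactly.

*Example 1 (unequal smoothing parameters in DSAPA):* Take two adjacent agents with $\Omega_i=[0,1]$, $f_1(x)=-2x$, $f_2(x)=x$, and $\hat f_i=f_i$. The unique solution is $1$. Take $\Upsilon=4$, which exceeds the threshold $2\sqrt2$ of [1]. Choose $\mu_1^k=1/(k+1)$ and $\mu_2^k=4/(k+1)$.

While $|y_1^k-y_2^k|\le\mu_1^k$, DSAPA reads
$$x_i^{k+1}=P_{[0,1]}\Big(y_i^k-\frac{\mu_i^k}{L_i}\Big(f_i'+\Upsilon\frac{y_i^k-y_{3-i}^k}{\mu_i^k}\Big)\Big),\qquad y_i^{k+1}=x_i^{k+1}+\alpha^{k+1}(x_i^{k+1}-x_i^k).$$
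Take $L_1=\Upsilon$, the value in [1] when the gradient of $\hat f_1$ has Lipschitz constant zero. Allow any $L_2>0$ and any $\alpha^k\in[0,1]$. Start from $x^0=y^0=(1/2,0)$.

Suppose $y_2^k=0$ and $0\le y_1^k\le1/(k+1)$. The gradient used by agent 2 is $1-(k+1)y_1^k\ge0$, so $x_2^{k+1}=0$. Direct substitution gives $x_1^{k+1}=1/(2(k+1))$. The hypothesis persists, because $y_1^1=1/2$ and, for $k\ge2$,
$$0\le\frac1k-\frac1{2(k-1)}\le y_1^k\le\frac1{2k}\le\frac1{k+1}.$$
Thus both agents converge to $0$, which maximizes $f_1+f_2$. With unequal parameters, the forces at the two ends of the edge are no longer opposite. The signs in (3) are always opposite, so Theorem 1 is unaffected.

*Example 2 (the constraint must be linear in Theorem 2):* Let $\phi$ be convex and 1-Lipschitz, and replace $V$ by its epigraph $\mathcal K$. Take $F(a,y)=y$ and $h(a,y)=\max\{\phi(a)-y,0\}$. Then
$$\operatorname{dist}(\cdot,\mathcal K)\le h\le\sqrt2\operatorname{dist}(\cdot,\mathcal K),$$
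and so $F-F^*+2\operatorname{dist}(\cdot,\mathcal K)\ge\phi(a)-\min\phi$. One first-order call to $\phi$ simulates one call to $h$.

For every deterministic first-order method making $t$ calls in sufficiently high dimension, some such $\phi$ forces an error $\Omega(1/\sqrt t)$ [22]. It can be chosen with a minimizer in the unit ball and $|\min\phi|\le1$. Hence the rate in Theorem 2(I) fails for general convex constraints, even with a linear objective.

*Example 3 (Assumption 2 is not automatic):* Let $\Omega_1$ and $\Omega_2$ be the unit discs centered at $(0,1)$ and $(0,-1)$. Let both $f_i$ be the first coordinate, so that $F^*=0$. For $0<\tau\le1$, the points $(-\tau,\pm\tau^2)$ lie in the respective discs. They give $F=-2\tau$ and $\|\Pi^\perp x\|=\sqrt2\tau^2$, so no finite $U$ satisfies (5). The exactness claimed in [1, Lemma 3] therefore needs an additional hypothesis when the sets differ.

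## VI. Conclusion

Under Assumptions 1–3, the rate of [1] improves to $O(1/t)$ with only sums of signs, including on switching connected graphs. The local objectives are still smoothed, but the consensus penalty is not. For general seminorm penalties, $\min\{1,C^2/t\}$ is the exact order for deterministic algorithms in high dimension. This lower bound does not concern graph signs, and we have not shown that the network factors in (13) are optimal. Noisy signs, directed graphs, and the rate $O(1/t)$ with gains fixed in advance remain to be studied.

## Appendix A: Proof of Proposition 1

*Proof:* All coordinates are processed in parallel, so take $n=1$.

*Case (S):* Put $c=m\Delta\ge2$, and repeat
$$v\leftarrow v-\frac{\sigma}{m^{3/2}\Delta^2}\,s(v),\qquad\sigma\leftarrow\sigma\sqrt{1-c^{-2}}.$$
The graph is undirected, so $\sum_is_i(v)=0$ and $\Pi v$ is preserved. Let $\rho=\|\Pi^\perp v\|\le\sigma$. Connectivity gives
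$$\langle s(v),\Pi^\perp v\rangle=\sum_{\{i,j\}\text{ an edge}}|v_i-v_j|\ge\max_iv_i-\min_iv_i\ge\rho/\sqrt m.$$
Also $\|s(v)\|^2\le m\Delta^2$. The new value of $\rho^2$ is therefore at most
$$\rho^2-2\sigma\rho/c^2+\sigma^2/c^2.$$
This expression is convex in $\rho$. Its values at $\rho=0$ and $\rho=\sigma$ are at most $\sigma^2(1-c^{-2})$. Hence $D(v)\le\sigma$ is preserved, and $\lceil2c^2\ln\beta\rceil$ rounds suffice.

*Case (F):* Let $\mathsf L$ be the graph Laplacian. If $b\in\{0,1\}^m$ and $M>\max_{i,j}|v_i-v_j|$, then
$$s(v+Mb)-s(v-Mb)=2\mathsf Lb.\tag{18}$$
Indeed, an edge with $b_i=b_j$ gives the same sign twice. Any other edge gives $b_i-b_j$ and then $b_j-b_i$.

Put
$$q=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad\alpha=\frac4{(\sqrt{\lambda_+}+\sqrt{\lambda_-})^2},\qquad\iota=\frac{\sigma}{8\chi\sqrt m\,\beta}.$$
Starting from $v^{-1}=v^0=v$, consider the rounded heavy-ball iteration
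$$z^r=\lfloor v^r/\iota\rfloor,\qquad v^{r+1}=v^r-\alpha\iota\,\mathsf Lz^r+q^2(v^r-v^{r-1}).\tag{19}$$
It preserves $\Pi v$. Rounding perturbs each step by a vector orthogonal to $V$ of norm at most $4\sqrt m\,\iota$.

For a nonzero eigenvalue $\lambda$ of $\mathsf L$, we have $|1+q^2-\alpha\lambda|\le2q$. Both characteristic roots of the unrounded recursion thus have modulus $q$. Its impulse response satisfies $|G_r|\le(r+1)q^r$, and the initial value is multiplied by $G_r-q^2G_{r-1}$, where $G_{-1}=0$. Since $\sum_r(r+1)q^r=(1-q)^{-2}\le\chi$, we get
$$D(v^r)\le2(r+1)q^r\sigma+\sigma/(2\beta).$$

Comparison with geometric sums gives $(r+1)q^r\le\sqrt\chi$ and
$$(r+1)q^r\le\frac{q^{r/2}}{1-\sqrt q}\le2\sqrt\chi\,\exp\Big(-\frac r{2\sqrt\chi}\Big).$$
Hence $D(v^r)\le3\sqrt\chi\,\sigma$ for all $r$. Moreover, $D(v^r)\le\sigma/\beta$ at $r=\lceil2\sqrt\chi\ln(8\sqrt\chi\,\beta)\rceil$.

It remains to compute $\mathsf Lz^r$ from signs. The uniform bound on $D(v^r)$ gives
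$$\|\mathsf Lz^r\|_\infty\le49(\chi m)^{3/2}\beta<2^{B-1}$$
for a known integer $B=O(\log(m\beta))$. Apply (18) at $v^r$, with $M=7\sqrt\chi\,\sigma$, to each of the $B$ binary digits of $z^r\bmod2^B$. By linearity, agent $i$ obtains $(\mathsf Lz^r)_i$ modulo $2^B$. The last bound then determines this integer.

Each step of (19) therefore takes $2B$ rounds. All states taken are within $10\sqrt\chi\,\sigma\le10m^{3/2}\sigma$ of $\Pi v$ in each entry. ■

## Appendix B: Proof of Proposition 2

*Proof:* Agent $i$ adds $5m\delta b_i$ to the first coordinate of $v_i$. By (2), the resulting vector $\tilde v$ satisfies $D(\tilde v)\le6m^{3/2}\delta$. The agents compute $v'=\operatorname{Mix}(\tilde v,6m^{3/2}\delta)$, so $D(v')\le\delta$.

The mean of the first coordinate has increased by $5\delta\sum_jb_j$. By (2), $v'_{i,1}-v_{i,1}$ is within $2\delta$ of this number. Thus it exceeds $5\delta/2$ exactly when some bit equals 1. Every agent makes this test and then discards $v'$. ■

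## Appendix C: Proof of Proposition 3

*Proof:* Put
$$\Lambda^k=\Pi^\perp S^k,\qquad Z^k=X^k-X^{k-1},\qquad r^k=X^k-\Pi X^{k-1},\qquad p^k=2e^{k-1}-e^{k-2}.$$
Since $W^k=\Pi S^k+e^k$,
$$2W^{k-1}-W^{k-2}-S^{k-1}=\Pi X^{k-1}-\Lambda^{k-1}+p^k.$$
Apply (1) to (8) with $z=x^*$, and multiply by $2k$. This gives
$$\langle k\eta g^k+Z^k+\Pi Z^k+\Lambda^k-p^k,\ x^k-x^*\rangle\le0.\tag{20}$$

We bound the terms of (20) in turn. Set $x^0=0$, $\hat x=(1-1/k)x^{k-1}$, and $B_k=\frac k2\|x^k-x^*\|^2$. Then $Z^k=k(x^k-\hat x)$. Convexity of the squared norm gives $\frac k2\|\hat x-x^*\|^2\le B_{k-1}+R^2/2$. Consequently,
$$\langle Z^k,x^k-x^*\rangle\ge B_k-B_{k-1}-\frac{R^2}2+\frac{\|Z^k\|^2}{2k}.$$
The same argument applies to the sequence $\Pi x^k$. With $B_k'=\frac k2\|\Pi x^k-x^*\|^2$, it gives
$$\langle\Pi Z^k,x^k-x^*\rangle\ge B'_k-B'_{k-1}-\frac{R^2}2+\frac{\|\Pi Z^k\|^2}{2k}.$$

The vectors $\Lambda^k$ and $p^k$ are orthogonal to $V$. Hence
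$$\langle\Lambda^k,x^k-x^*\rangle=\frac{\|\Lambda^k\|^2-\|\Lambda^{k-1}\|^2+\|\Pi^\perp X^k\|^2}{2k},$$
$$\langle p^k,x^k-x^*\rangle=\frac{\langle p^k,r^k\rangle}k\le\frac{\|p^k\|^2}k+\frac{\|r^k\|^2}{4k}.$$

Note that $\|r^k\|^2=\|\Pi Z^k\|^2+\|\Pi^\perp X^k\|^2$. Sum (20) over $k\le K$. Since $\Lambda^0=0$ and $1/k$ decreases, we obtain
$$\eta\sum_{k=1}^Kk\langle g^k,x^k-x^*\rangle+\frac{|Z|_K^2}2+\frac{\|\Lambda^K\|^2}{2K}+\frac{|r|_K^2}4\le KR^2+|p|_K^2.\tag{21}$$

Next let $F_k(x)=\sum_i\hat f_i(x_i,\mu_i^0/(k+1))$ and $\bar\kappa=\sum_i\kappa_i\mu_i^0$. The gradient of $F_k$ is $(k+1)/(2\eta)$-Lipschitz, and $g^k=\nabla F_k(\bar x^k-Z^k/A_k)$. Also
$$A_k\bar x^k=A_{k-1}\bar x^{k-1}+kx^*+k(x^k-x^*),$$
where terms with the factor $A_0=0$ are omitted. The descent lemma and convexity give
$$A_kF_k(\bar x^k)\le A_{k-1}F_k(\bar x^{k-1})+kF_k(x^*)+k\langle g^k,x^k-x^*\rangle+\frac{\|Z^k\|^2}{2\eta k}.\tag{22}$$

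By Definition 1, the following bounds hold on $\Omega$:
$$A_{k-1}|F_k-F_{k-1}|\le\bar\kappa/2,\qquad k|F_k-F|\le\bar\kappa,\qquad A_K|F_K-F|\le K\bar\kappa/2.$$
Sum (22), multiply by $\eta$, and use (21). This yields
$$\eta A_K\big(F(\bar x^K)-F^*\big)+\frac{\|\Lambda^K\|^2}{2K}+\frac{|r|_K^2}4\le K(R^2+2\eta\bar\kappa)+|p|_K^2.$$
We have $\Lambda^K=A_K\Pi^\perp\bar x^K$ and $2\eta U\|\Lambda^K\|\le\|\Lambda^K\|^2/(2K)+2K\eta^2U^2$. Therefore
$$\eta A_KE(\bar x^K)+\frac{|r|_K^2}4\le K(Q-\sigma_0^2)+|p|_K^2.\tag{23}$$

Finally, $d^k=r^k-e^{k-1}+e^{k-2}$, so $|d|_K\le|r|_K+2|e|_K$. Together with (10), this gives $|e|_K\le(\sigma_0+|r|_K)/18$. Hence
$$|p|_K^2\le9|e|_K^2\le(\sigma_0^2+|r|_K^2)/18.$$
Substitution into (23) gives
$$\eta A_KE(\bar x^K)+\frac{|r|_K^2}6\le KQ.$$
Both terms on the left are nonnegative. The first gives the error bound in (11). The second gives
$$|d|_K\le\tfrac{10}9\sqrt{6KQ}+\tfrac19\sigma_0\le3\sqrt{KQ}.\qquad■$$
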